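# Optimal $\mathsf E_\gamma$-Mixing Time of Projected Langevin Monte Carlo with Non-Convex Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected Langevin Monte Carlo (P-LMC) is a basic gradient-based sampler on bounded convex domains. For smooth non-convex potentials it converges exponentially fast in $\mathsf E_\gamma$-divergence, but the best upper and lower bounds on its mixing time differ by an unbounded factor, even in total variation. This paper determines the worst-case $\mathsf E_\gamma$-mixing time at constant accuracy, up to universal constants, for every step size, smoothness parameter, diameter, and $\gamma\ge1$. The answer has a phase transition in $\gamma$. We also find the dependence on the accuracy for a wide range of $\gamma$, the leading constant in two regimes, and the optimal order in KL, $\chi^2$, and Rényi divergences. The proofs bound the contraction of P-LMC by persistence exponents of a scalar autoregressive process.**

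## I. Introduction

A standard way to sample from $\pi\propto e^{-u}$ is to discretize the Langevin dynamics $\mathrm dX_t=-\nabla u(X_t)\mathrm dt+\sqrt2\,\mathrm dW_t$. When the samples must lie in a convex set and $u$ is a finite sum, this leads to the following algorithm.

**Definition 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and let $u=\sum_iu_i$, where each $\nabla u_i$ is $M$-Lipschitz on $\mathcal K$. P-LMC with step size $\eta>0$ is the chain*
$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x):=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x).$$
*Here $\Pi_{\mathcal K}$ is the Euclidean projection, the $Z_k$ are i.i.d. $\mathcal N(0,\mathbb I_d)$, and the nonempty batches $B_k$ are i.i.d. and independent of the noise.*

Write $\mu_k$ for the law of $X_k$ and $\pi^\eta$ for the stationary law. For $\gamma\ge1$, let $\mathsf E_\gamma(\mu\|\nu):=\sup_A[\mu(A)-\gamma\nu(A)]$, so that $\mathsf E_1$ is the total variation (TV) distance. Define
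$$\mathcal E_\gamma(k):=\sup_{\mu_0}\max\{\mathsf E_\gamma(\mu_k\|\pi^\eta),\mathsf E_\gamma(\pi^\eta\|\mu_k)\},\qquad T_{mix,\mathsf E_\gamma}(\varepsilon):=\min\{k\ge1:\mathcal E_\gamma(k)\le\varepsilon\}.$$
Let $T^\star_\gamma(\varepsilon)$ be the supremum of this mixing time over all instances, in all dimensions, with given $\eta,M,D>0$.

Daeijavad and Asoodeh [1, Theorem 1] proved that
$$\mathcal E_\gamma(k)\le\theta_\gamma(r_1)^k,\qquad r_1=\frac{D(1+\eta M)}{\sqrt{2\eta}},\tag{1}$$
where $\theta_\gamma(r):=Q(\frac{\log\gamma}r-\frac r2)-\gamma Q(\frac{\log\gamma}r+\frac r2)$ and $Q$ is the standard normal tail. The resulting mixing bound is exponential in $D^2/\eta$. The same authors recently showed [3] that the relevant parameter is
$$\Lambda:=MD^2(1+\eta M/2).$$
For $\Lambda\ge2$, they proved
$$\gamma^{-1}\sqrt\Lambda\,e^{\Lambda/8}\ \lesssim\ T^\star_\gamma(1/4)\ \le\ C_{\gamma,\eta M}\,\sqrt\Lambda\,e^{\Lambda/8}\log\Lambda.\tag{2}$$
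This leaves open the logarithmic factor and the dependence on the step size, on $\gamma$, and on the accuracy.

### A. Contribution

Set $c:=1+\eta M$ and
$$a_\gamma:=\frac{\sqrt\Lambda}2-\frac{\log\gamma}{\sqrt\Lambda},\qquad \Xi_\gamma:=1+\sqrt\Lambda+(2\log\gamma-\Lambda)_+,\qquad m_\gamma:=\Big\lceil\frac{\log(1+\Lambda/\Xi_\gamma)}{2\log c}\Big\rceil .$$
Our main result is that, for **all** $\eta,M,D>0$ and **all** $\gamma\ge1$, with universal constants,
$$T^\star_\gamma(1/4)\ \asymp\ \tau_\gamma:=m_\gamma+\mathbb 1\{a_\gamma\ge1\}\,R(a_\gamma),\qquad R(a):=\Big(a+\frac1{\eta Ma}\Big)e^{a^2/2}.\tag{3}$$

In particular, for large $\Lambda$ and $\log\gamma\le3\Lambda/8$,
$$\tau_\gamma\asymp\Big(\sqrt\Lambda+\frac1{\eta M\sqrt\Lambda}\Big)\frac1{\sqrt\gamma}\exp\Big(\frac\Lambda8+\frac{\log^2\gamma}{2\Lambda}\Big).\tag{4}$$
This closes the gap in (2). In TV, it improves the upper bound of [3] by a factor of order $\log\Lambda$ for fixed $\eta M$, and of order $\Lambda\log\Lambda$ for $\eta M\le1/\Lambda$. The exponential term in (3) disappears at $\log\gamma\approx\Lambda/2$, and (3) holds through this transition.

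We also prove the following.

1. For large $\Lambda$ and $\log\gamma\le\Lambda/4$, accuracy $\varepsilon$ costs a factor of order $\log(1+\frac\gamma{\gamma-1+\varepsilon})$, up to an additive iterated logarithm. This factor stays bounded as $\varepsilon\to0$ when $\gamma>1$.
2. For large $\Lambda$, the worst-case KL, $\chi^2$, and Rényi mixing times have order $\tau_1\log(1/\varepsilon)$.
3. We identify the leading constant for TV at high accuracy, and for $\mathsf E_\gamma$ beyond the transition.

### B. Related Works

For convex potentials, Altschuler and Talwar [4] showed that the TV mixing time has order $D^2/\eta$. Bravo et al. [5] extended their method to expansive updates, and [2] gives a batch-dependent version of (1). The closest work is [3], which bounds a block of iterations by a single Gaussian shift and then multiplies over blocks. That argument allows the chain one attempt per block to cross a barrier, whereas ours counts attempts at all times. The concave quadratic in our lower bounds also comes from [3]. To capture the dependence on $\gamma$, we move its maximum away from the center of the domain.

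Reflection couplings give another approach to non-convex potentials [6]–[8]. For diffusions, Eberle [6] obtained Wasserstein contraction on the time scale $e^{MD^2/8}/(M^{3/2}D)$, the continuous-time counterpart of $\tau_1$. Table I compares the discrete-time bounds for $\gamma=1$.

**TABLE I.** Order of the TV mixing time for smooth non-convex potentials, $\Lambda\ge4$.

| Ref | Upper bound | Lower bound |
|---|---|---|
| [1], [2] | $r_1e^{r_1^2/8}$ | none |
| [5], as specialized in [3] | $e^{\Lambda/2}$ up to logarithms (fixed $c$) | none |
| [3] | $\lceil\log\Lambda/\log c\rceil\sqrt\Lambda\,e^{\Lambda/8}$ | $\sqrt\Lambda\,e^{\Lambda/8}$ |
| This paper | $\big(\sqrt\Lambda+\frac1{\eta M\sqrt\Lambda}\big)e^{\Lambda/8}$ | the same |

### C. Notation and Definitions

The constants $C$ and $\Lambda_0$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise. We write $\Phi=1-Q$, and $N$ denotes a standard normal variable. We abbreviate
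$$w:=\sqrt\Lambda,\quad \rho:=1/c,\quad\delta:=1-\rho,\quad s:=\sqrt{c^2-1},\quad r_k^2:=\frac{\Lambda}{1-\rho^{2k}}=\Lambda+\frac\Lambda{c^{2k}-1}.$$
Note that $\rho\le e^{-\delta}$ and $1/\delta=1+1/(\eta M)$. For $a\ge1$ and $y\ge x\ge0$,
$$\delta R(a)\ge e^{a^2/2}/a,\qquad Q(a)\asymp e^{-a^2/2}/a,\qquad Q(y)\le Q(x)e^{-(y^2-x^2)/2}.\tag{5}$$
With $\mathsf K$ the P-LMC kernel, the $k$-step contraction coefficient is
$$\Theta_k(\gamma):=\sup_{x,y\in\mathcal K}\mathsf E_\gamma(\mathsf K^k(x)\|\mathsf K^k(y)).$$
Both $\Theta_k(\gamma)$ and $\mathcal E_\gamma(k)$ are non-increasing in $k$ and in $\gamma$. Complete proofs are in the appendices.

## II. $\mathsf E_\gamma$-Mixing Time

We start with a nonlinear strong data processing inequality. Inequalities of this kind appear in [9], [10], and their use for P-LMC was suggested in [2, Remark 2].

**Proposition 1.** *If $\mathsf E_\gamma(\mu\|\nu)\le z$ with $z>0$, then*
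$$\mathsf E_\gamma(\mathsf K^k\mu\|\mathsf K^k\nu)\le z\,\Theta_k\Big(1+\frac{\gamma-1}z\Big).$$

*Proof:* Fix $A$, and let $p$ and $q$ be the supremum and infimum of $h(x)=\mathsf K^k(x)(A)$. The positive and negative parts of $\mu-\gamma\nu$ have masses $z_0\le z$ and $z_0+\gamma-1$. Hence
$$\int h\,\mathrm d(\mu-\gamma\nu)\le z(p-q)-(\gamma-1)q=z\Big[p-\Big(1+\frac{\gamma-1}z\Big)q\Big].\qquad∎$$

In particular, $\mathcal E_\gamma(k)\le\Theta_k(\gamma)$ and $\Theta_{k+m}(\gamma)\le\Theta_k(\gamma)\Theta_m(\gamma)$.

To bound $\Theta_k$, consider the autoregressive process
$$\xi_{j+1}=\rho\,\xi_j+\sqrt{1-\rho^2}\,N_{j+1}\tag{6}$$
with i.i.d. standard normal $N_j$. For the stationary start $\xi_0\sim\mathcal N(0,1)$, define the persistence probability and exponent (see, e.g., [11])
$$p_n(a):=\mathbb P(\xi_1\le a,\dots,\xi_n\le a),\qquad\kappa(a):=-\lim_{n\to\infty}\tfrac1n\log p_n(a).$$

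**Proposition 2.** *For all $\gamma\ge1$ and $k,\ell,n\ge1$,*
$$\Theta_k(\gamma)\le\theta_\gamma(r_k),\tag{7}$$
$$\Theta_{\ell+n}(\gamma)\le\exp\Big(-n\inf_{x+y\le r_\ell}\big[\kappa(x)+\gamma\kappa(y)\big]\Big).\tag{8}$$

Inequality (7) is [3, Theorem 3], and (8) is our main tool. It should be compared with the identity $1-\theta_\gamma(r)=\inf_{x+y\le r}[Q(x)+\gamma Q(y)]$: the probability of one crossing is replaced by the crossing rate. The next result estimates this rate uniformly in the step size.

**Proposition 3.**

*(a) If $n\ge1/\delta$, then $1-p_n(a)\le4n\kappa(a)$. The factor $4$ can be replaced by $1+o(1)$ as $n\delta\to\infty$.*

*(b) For $a\ge2$, $\kappa(a)\asymp1/R(a)$.*

*(c) For $a\ge2$, $\kappa(a)/Q(a)\to1$ as $\delta a^2\to\infty$.*

These propositions give the upper bound in (3).

**Theorem 1.** *For every instance of P-LMC, every $\gamma\ge1$, and every $k\ge1$,*
$$\max\{\mathsf E_\gamma(\mu_k\|\pi^\eta),\mathsf E_\gamma(\pi^\eta\|\mu_k)\}\le\Theta_k(\gamma)\le2\exp\Big(-\frac k{C\tau_\gamma}\Big).$$

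*Proof sketch:* If $a_\gamma\le3$, then (7) gives a constant contraction in $m_\gamma$ steps. Otherwise we apply (8) with $\ell=2m_\gamma$. The two terms in the infimum balance near $x=a_\gamma$, so the rate is at least of order $1/R(a_\gamma)$. ∎

For $\gamma>1$ the convergence accelerates, because the argument of $\Theta_k$ in Proposition 1 grows as the error shrinks. Let $G:=\max_i\sup_{\mathcal K}\|\nabla u_i\|$ and
$$L:=\Big(d+2+\frac{D+\eta G}{\sqrt{2\eta}}\Big)^2 .$$

**Theorem 2.** *Let $\Lambda\ge\Lambda_0$, $1\le\gamma\le e^{\Lambda/4}$, $0\le\varepsilon\le1/2$, and $\omega:=\gamma-1+\varepsilon>0$. Then*
$$T_{mix,\mathsf E_\gamma}(\varepsilon)\le C\tau_\gamma\log\Big(1+\frac\gamma\omega\Big)+\log_2\log_2\Big(2+\min\Big\{\log\frac1\varepsilon,L\Big\}\Big).\tag{9}$$
*As $\Lambda\to\infty$ and $\omega\to0$, the first term can be replaced by $(1+o(1))\dfrac{\log(1/\omega)}{2\kappa(w/2)}$.*

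It was asked in [1] whether $T_{mix,\mathsf E_\gamma}(0)$ is finite on continuous state spaces, as it is for the finite chains of [10]. Since $D$ may always be enlarged, (9) shows that it is finite for every P-LMC chain and every $\gamma>1$.

## III. From $\mathsf E_\gamma$-Mixing to Mixing in $f$-Divergence

Let $f$ be convex and twice continuously differentiable, with $f(1)=0$. Then [12, Corollary 3.7]
$$D_f(\mu\|\nu)=\int_1^\infty\big[f''(\gamma)\mathsf E_\gamma(\mu\|\nu)+\gamma^{-3}f''(1/\gamma)\mathsf E_\gamma(\nu\|\mu)\big]\mathrm d\gamma.\tag{10}$$
The next theorem covers every $f$ allowed in [1, Theorem 2].

**Theorem 3.** *Let $\Lambda\ge\Lambda_0$, and suppose that $f''(t)$ and $f''(1/t)$ grow at most polynomially as $t\to\infty$. There is a constant $C_f$, depending only on $f$, such that for all $k\ge C\tau_1+C_f$,*
$$\max\{D_f(\mu_k\|\pi^\eta),D_f(\pi^\eta\|\mu_k)\}\le C_f\exp\Big(-\frac k{C\tau_1}\Big).$$

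*Proof sketch:* For any fixed $q$, the proof of Theorem 2 gives $\mathcal E_\gamma(k)\le\gamma^{-q}$ for all $\gamma\ge2$ after $C\tau_1+O_q(1)$ steps. The integral (10) is then bounded, and from that time on $D_f$ contracts at least as fast as TV. ∎

Thus, for $\varepsilon\le1/2$, P-LMC mixes in $O(\tau_1\log(1/\varepsilon))$ steps in KL, in $\chi^2$, and in Hellinger and Rényi divergence of any fixed order above one. For fixed $c$ and $\varepsilon$, the bounds in [3, Corollary 2] are larger by a factor $\log^2\Lambda$ for KL, and $\Lambda\log\Lambda$ for $\chi^2$ and Rényi divergence.

## IV. Mixing Time for Concave Quadratic Functions

The upper bounds are attained in one dimension, by a single potential and without stochastic gradients.

**Theorem 4.** *Let $d=1$ and $u(x)=-Mx^2/2$.*

*(a) For all $\eta,M,D>0$ and $\gamma\ge1$, there is an interval $\mathcal K$ of length $D$ on which $T_{mix,\mathsf E_\gamma}(1/2)\gtrsim\tau_\gamma$.*

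*(b) Let $\mathcal K=[-D/2,D/2]$ and $0<\omega=\gamma-1+\varepsilon\le1/16$. As $\Lambda\to\infty$, uniformly in the other parameters,*
$$T_{mix,\mathsf E_\gamma}(\varepsilon)\ge(1-o(1))\frac{\log(1/(4\omega))}{2\kappa(w/2)}.$$

*Proof sketch:* For the term $m_\gamma$, we place the maximum of $u$ outside $\mathcal K$ and start at the top of the slope. For the term $R(a_\gamma)$, we place it inside $\mathcal K$ so that one well has stationary mass below $1/\gamma$, and we start in that well. ∎

**Corollary 1.**

*(a) The characterization (3) holds.*

*(b) In the range of Theorem 2, $T^\star_\gamma(\varepsilon)\gtrsim\tau_\gamma\log(1+\gamma/\omega)$.*

*(c) As $\Lambda\to\infty$ and $\varepsilon\to0$, we have $T_1^\star(\varepsilon)\sim\log(1/\varepsilon)/(2\kappa(w/2))$. If also $\eta M\Lambda\to\infty$, then*
$$T^\star_1(\varepsilon)\sim\sqrt{\pi\Lambda/8}\;e^{\Lambda/8}\log(1/\varepsilon).$$

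*(d) Fix $\varepsilon\in(0,1/2]$ and $\zeta\in(0,1)$. As $\gamma\to\infty$ with $\Lambda\le2\zeta\log\gamma$,*
$$T^\star_\gamma(\varepsilon)=\frac{1+o(1)}{2\log c}\,\log\frac{2\log\gamma}{2\log\gamma-\Lambda}+O(1).$$

By Pinsker's inequality, part (b) with $\gamma=1$ shows that the order $\tau_1\log(1/\varepsilon)$ in Section III is optimal for each divergence listed there.

## V. Discussion

Formula (3) separates two obstacles to mixing. The term $m_\gamma$ is the time needed to traverse the domain, and $R(a_\gamma)$ is the time needed to leave a well of stationary mass about $1/\gamma$. For $\Lambda\le4$ we have $\tau_1\asymp1+D^2/\eta$, in agreement with the convex case [4].

Three questions remain. We have not found the leading constant at fixed accuracy in the exponential phase. We have not determined the full dependence on $\varepsilon$ when $\log\gamma>\Lambda/4$. We also do not show that the last term of (9) is necessary. As in [1]–[4], all results concern the biased distribution $\pi^\eta$.

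## References

[1] A. Daeijavad and S. Asoodeh, "Exponential convergence of projected Langevin Monte Carlo with non-convex potentials," 2025.

[2] A. Daeijavad and S. Asoodeh, "Local and global contraction principles for MCMC mixing," arXiv:2606.03033, 2026.

[3] A. Daeijavad and S. Asoodeh, "Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo," arXiv:2612.19641, 2026.

[4] J. Altschuler and K. Talwar, "Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling," *COLT*, 2023.

[5] M. Bravo, J. P. Flores-Mella, and C. Guzmán, "Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity," arXiv:2501.04134, 2025.

[6] A. Eberle, "Reflection couplings and contraction rates for diffusions," *Probab. Theory Related Fields*, 2016.

[7] V. De Bortoli and A. Durmus, "Convergence of diffusions and their discretizations: from continuous to discrete processes and back," arXiv:1904.09808, 2019.

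[8] A. Lamperski, "Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning," *COLT*, 2021.

[9] B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek, "Privacy amplification by mixing and diffusion mechanisms," *NeurIPS*, 2019.

[10] B. Zamanlooy, S. Asoodeh, M. Díaz, and F. Calmon, "$\mathsf E_\gamma$-mixing time," *ISIT*, 2024.

[11] F. Aurzada, S. Mukherjee, and O. Zeitouni, "Persistence exponents in Markov chains," arXiv:1703.06447, 2017.

[12] J. Cohen, J. Kemperman, and G. Zbăganu, *Comparisons of Stochastic Matrices*. Birkhäuser, 1998.

[13] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, 1975.

[14] J. Esary, F. Proschan, and D. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, 1967.

[15] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, 1962.

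[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, 2014.

[19] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, 1996.

[20] J. Clutterbuck, "Parabolic equations with continuous initial data," arXiv:math/0504455, 2005.

[21] B. Andrews and C. Xiong, "Gradient estimates via two-point functions for elliptic equations on manifolds," arXiv:1808.09615, 2018.

[22] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Ann. Probab.*, 1976.

[23] S. Vadhan, *Pseudorandomness*. Now Publishers, 2012.

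[24] P. Del Moral, M. Ledoux, and L. Miclo, "On contraction properties of Markov kernels," *Probab. Theory Related Fields*, 2003.

## Appendix A: Proof of Proposition 2

Except in Lemma 4, we rescale space by $s/\sqrt{2\eta}$. Then $\mathcal K$ has diameter at most $w$, the noise is $sZ_k$, and every $\psi_B$ is $c$-Lipschitz. We use the following classical facts.

- **Isoperimetry [13].** If $g$ is 1-Lipschitz and $F$ is the distribution function of $g(Z)$, then $\Phi^{-1}(F(v+t))\ge\Phi^{-1}(F(v))+t$ for $t\ge0$.
- **Harris's inequality [14].** Decreasing events of independent variables are positively correlated.
- **Slepian's inequality [15].** For a centered Gaussian vector $Y$ with unit variances, $\mathbb P(Y_j\le t_j\ \forall j)$ is non-decreasing in the correlations.
- **Prékopa's theorem [16].** The same probability is log-concave in $(t_j)$.
- **Gebelein's and Nelson's inequalities [17].** Let $F$ and $F'$ be functions of two jointly Gaussian variables, one of each, whose correlation lies in $[0,\vartheta]$. Then $|\mathrm{Cov}(F,F')|\le\vartheta\sqrt{\mathrm{Var}F\,\mathrm{Var}F'}$ and $\mathbb E[FF']\le\|F\|_{1+\vartheta}\|F'\|_{1+\vartheta}$. By the Markov property and conditional Jensen, both hold with $\vartheta=\rho^\ell$ for functions of $(\xi_j)_{j\le t}$ and $(\xi_j)_{j\ge t+\ell}$ in the stationary process.
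- **Gaussian correlation [18].** Symmetric convex sets are positively correlated under a centered Gaussian measure.

The first lemma compares Gaussian smoothing in $\mathbb R^d$ with smoothing on the line. The case $\varphi=\Phi$ goes back to [19], and comparison with general one-dimensional solutions is an idea from gradient estimates for PDEs [20], [21].

**Lemma 1.** *Let $\varphi:\mathbb R\to[0,1]$ be non-decreasing and non-constant, and let $g:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. Put $\tilde\varphi(t)=\mathbb E\varphi(t+sN)$ and $h(x)=\mathbb E\varphi(g(x+sZ))$. Then either $h$ is constant, or $h=\tilde\varphi\circ\tilde g$ with $\tilde g$ 1-Lipschitz.*

*Proof:* The function $\tilde\varphi$ is smooth, has positive derivative, and has range $(\inf\varphi,\sup\varphi)$. If $h$ takes one of the two endpoint values, then $\varphi\circ g$ is a.e. constant, so $h$ is constant. Otherwise $\tilde g=\tilde\varphi^{-1}\circ h$ is smooth.

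Fix $x$ and a unit vector $v$, and let $t=\tilde g(x)$. Let $T$ be the non-decreasing quantile map for which $T(N)$ has the law of $g(x+sZ)$. By isoperimetry, $T$ is $s$-Lipschitz. The monotone coupling maximizes the expectation of a product, so
$$s\,\partial_vh(x)=\mathbb E[\langle Z,v\rangle\varphi(g(x+sZ))]\le\mathbb E[N\varphi(T(N))].$$

Let $\chi(z)=\varphi(t+sz)-\varphi(T(z))$. Then $\mathbb E\chi(N)=0$ by the choice of $t$. The function $t+sz-T(z)$ is continuous and non-decreasing. If it has a zero $z_0$, then $(z-z_0)\chi(z)\ge0$ for all $z$. If not, then $\chi$ has constant sign and so vanishes a.e. In both cases $\mathbb E[N\chi(N)]\ge0$. Hence
$$s\,\partial_vh(x)\le\mathbb E[N\varphi(t+sN)]=s\,\tilde\varphi'(t),$$
which says that $\partial_v\tilde g(x)\le1$. ∎

The second lemma is a form of Siegmund duality [22]. Given closed intervals $I_0,I_1,\dots$, say that the process (6) *exits* at the first time $j$ with $\xi_j\notin I_j$. Let $S_j$ be the event of no exit up to time $j$, and let $\Delta_j=\mathbb P(S_j)$. Let $\alpha_j$ and $\beta_j$ be the probabilities of an exit by time $j$ above and below the interval, respectively.

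**Lemma 2.** *Let $\varphi_0$ be the distribution function of $\xi_0$, with no atom at the left endpoint of $I_0$. Define $\varphi_{j+1}(t)=\mathbb E\varphi_j(\Pi_{I_j}(ct+sN))$. Then, for all $j\ge0$ and $t\in\mathbb R$,*
$$\varphi_j(\Pi_{I_j}t)=\beta_j+\mathbb P(S_j,\ \xi_j\le t).$$

*Proof:* For $j=0$, check the cases of $t$ below, inside, and above $I_0$. Suppose the identity holds for $j$. Since $(\xi_j-sN)/c$ is a step of (6), we get $\varphi_{j+1}(t)=\beta_j+\mathbb P(S_j,\xi_{j+1}\le t)$. The same three cases give the identity for $j+1$, because $\xi_{j+1}$ has no atoms. ∎

The third lemma controls persistence below a moving boundary.

**Lemma 3.** *The limit $\kappa$ exists, and it is convex and non-increasing. For the stationary process and real $t_1,\dots,t_n$ with mean $\bar t$,*
$$\mathbb P(\xi_j\le t_j,\ 1\le j\le n)\le e^{-n\kappa(\bar t)}.$$

*Proof:* Each $\xi_j$ is non-decreasing in $\xi_0,N_1,N_2,\dots$, so Harris's inequality gives $p_{n+m}\ge p_np_m$. Hence the limit exists. It is clearly non-increasing, and it is convex by Prékopa's theorem.

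Let $p$ be the probability in the statement, and extend $(t_j)$ with period $n$. Any $Jn$ consecutive terms lie within $J+1$ full periods. Stationarity and Harris's inequality therefore give, for each $0\le i<n$,
$$\mathbb P(\xi_j\le t_{i+j},\ 1\le j\le Jn)\ge p^{J+1}.$$
The average of these $n$ boundaries is the constant $\bar t$. By Prékopa's theorem, $p_{Jn}(\bar t)\ge p^{J+1}$. Take $J$-th roots and let $J\to\infty$. ∎

*Proof of Proposition 2:* Fix a Borel set $A$ and the first $k$ batches. Let $h_j(x)$ be the probability that $X_k\in A$ when the chain starts from $x$ at time $k-j$. It suffices to bound $h_k(x)-\gamma h_k(y)$ and then average over batches. If some $h_j$ is constant, this difference is at most zero, so assume otherwise.

*Step 1: reduction to an exit problem.* Take $\xi_0=0$ and $I_0=\mathbb R$, so that $\varphi_1(t)=\Phi(ct/s)$. We construct intervals $I_j$ of length $w$ and 1-Lipschitz maps $g_j:\mathcal K\to I_j$ such that
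$$h_j=\varphi_j\circ g_j,\qquad1\le j\le k.$$
A 1-Lipschitz function on $\mathcal K$ always takes values in some interval of length $w$, so only $g_j$ needs to be found.

By the Neyman–Pearson lemma, $z\mapsto s\Phi^{-1}(\mathbb P(\Pi_{\mathcal K}(z+sZ)\in A))$ is 1-Lipschitz. We can thus take $g_1=(s/c)\Phi^{-1}\circ h_1$. For the inductive step, with $\psi$ the relevant gradient map,
$$h_{j+1}(x)=\mathbb E\big[(\varphi_j\circ\Pi_{I_j})\big((g_j\circ\Pi_{\mathcal K})(\psi(x)+sZ)\big)\big].$$
Apply Lemma 1 to $\varphi_j\circ\Pi_{I_j}$ and $g_j\circ\Pi_{\mathcal K}$, and set $g_{j+1}=(\tilde g\circ\psi)/c$. This completes the construction.

Lemma 2 now gives $\beta_k\le h_k\le\beta_k+\Delta_k$, so
$$h_k(x)-\gamma h_k(y)\le\Delta_k-(\gamma-1)\beta_k.\tag{11}$$

Let $v_j=\sqrt{1-\rho^{2j}}$. The same induction without the maps $\Pi_{I_j}$ gives $h_k=\Phi(g/v_k)$ for a 1-Lipschitz $g$, since $(v_j^2+s^2)/c^2=v_{j+1}^2$. Therefore $h_k(x)-\gamma h_k(y)\le\sup_z[\Phi(z+r_k)-\gamma\Phi(z)]=\theta_\gamma(r_k)$, which is (7).

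*Step 2: separating the two boundaries.* Let $U$ be the event that $\xi_j\le\max I_j$ for all $1\le j\le k$. Let $V$ be the event that $\xi_j\ge\min I_j$ for all $1\le j\le k$. Then $\Delta_k=\mathbb P(U\cap V)$ and $\beta_k\ge\mathbb P(U\cap V^c)$. Both $U$ and $V^c$ are decreasing events. By the inequalities of Harris and Bernoulli, the right side of (11) is at most
$$\mathbb P(U)-\gamma\mathbb P(U\cap V^c)\le\mathbb P(U)\big(1-\gamma\mathbb P(V^c)\big)\le\mathbb P(U)\,\mathbb P(V)^\gamma.$$

*Step 3: straightening the boundaries.* Let $k=\ell+n$. The variables $\xi_j/v_j$ have unit variance, and their correlation for $i<j$ is $\rho^{j-i}v_i/v_j\le\rho^{j-i}$. Keep only the constraints at times $\ell<j\le k$. Slepian's inequality and Lemma 3 give
$$\mathbb P(U)\le e^{-n\kappa(\bar x)},\qquad\mathbb P(V)\le e^{-n\kappa(\bar y)},$$
where $\bar x$ and $\bar y$ are the averages of $(\max I_j)/v_j$ and $-(\min I_j)/v_j$ over these times. Their sum is the average of $w/v_j=r_j$, which is at most $r_\ell$. This proves (8). ∎

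## Appendix B: Proof of Proposition 3

Throughout this appendix, $\xi$ is stationary.

*(a)* We follow the usual argument for expander walks [23]. Blocks of $n$ consecutive values, separated by gaps of length $\ell$, form a stationary Markov chain. Let $P$ be its transition operator on $L^2$, and let $E$ be the projection onto constants.

Gebelein's inequality gives $\|P-E\|\le\vartheta:=\rho^\ell$. Write $P=(1-\vartheta)E+\vartheta P'$. Then $P'=E+(P-E)/\vartheta$ has norm at most one, since it fixes constants and acts as a contraction on the mean-zero subspace.

Let $F$ be multiplication by the indicator that all values in the block are at most $a$. Since $\|FEF\|=p_n(a)$,
$$p_{J(n+\ell)}(a)\le\|FPF\|^{J-1}\le\big[1-(1-\vartheta)(1-p_n(a))\big]^{J-1}.$$
Letting $J\to\infty$ yields
$$1-p_n(a)\le\frac{(n+\ell)\kappa(a)}{1-\rho^\ell}.$$
Take $\ell=n$ for the first claim and $\ell=\lceil\sqrt{n/\delta}\rceil$ for the second.

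*(b)* Let $h=\lceil1/(\delta a^2)\rceil$, so that $Q(a)/h\asymp1/R(a)$.

Suppose the first exceedance of $a$ among times $1,\dots,h$ occurs at $h-j$. Then $j\delta a^2\le1$, and the conditional probability of $\xi_h>a$ is at least
$$Q\Big(a\sqrt{\tfrac{1-\rho^j}{1+\rho^j}}\Big)\ge Q(a\sqrt{j\delta})\ge Q(1).$$
Hence $1-p_h(a)\le Q(a)/Q(1)<1/2$. By Lemma 3, $\kappa(a)\le-h^{-1}\log p_h(a)\lesssim Q(a)/h$.

For the lower bound, (5) gives
$$\mathbb P(\xi_0>a,\xi_j>a)\le Q\Big(a\sqrt{\tfrac2{1+\rho^j}}\Big)\le Q(a)\,e^{-a^2\min\{\delta j,1\}/8}.\tag{12}$$
Let $J=\lceil a^2\rceil$, and let $Y$ count the exceedances at times $h,2h,\dots,Jh$. Then $\mathbb EY=JQ(a)$ and
$$\mathbb EY^2\le JQ(a)\Big(1+2\sum_{i\ge1}e^{-i/8}\Big)\le17JQ(a).$$
Since $Jh\ge1/\delta$, part (a) and Cauchy–Schwarz give $4Jh\kappa(a)\ge\mathbb P(Y>0)\ge JQ(a)/17$.

*(c)* Lemma 3 with $n=1$ gives $\kappa(a)\le-\log\Phi(a)\sim Q(a)$. Conversely, take $n=\lceil a/\delta\rceil=O(a^3)$. Bonferroni's inequality and (12) give
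$$1-p_n(a)\ge nQ(a)\Big(1-\frac1{e^{\delta a^2/8}-1}-ne^{-a^2/8}\Big)=(1-o(1))nQ(a).$$
Now apply the second claim of (a). ∎

## Appendix C: Proof of Theorem 1

By submultiplicativity, it suffices to find $k\lesssim\tau_\gamma$ with $\Theta_k(\gamma)\le1/2$. Write $a=a_\gamma$ and $m=m_\gamma$.

*Case $a\le3$.* By the definition of $m$, we have $r_m\le r:=\sqrt{\Lambda+\Xi_\gamma}$. Moreover, $r\ge\max\{1,w\}$ and $r^2-2\log\gamma=1+w+2wa_+$. Hence $r/2-(\log\gamma)/r\le1+a_+\le4$, and (7) gives $\Theta_m(\gamma)\le\Phi(4)<1$. A universal number of such blocks suffices.

*Case $a>3$.* Put $b=w-a$. Then $b\ge a$ and $b^2-a^2=2\log\gamma$. Here $\Xi_\gamma=1+w$, so $c^{2m}\ge1+\frac{w^2}{1+w}\ge w$. With $\ell=2m$ we get $c^{2\ell}\ge\Lambda$, and so $r_\ell^2\le\Lambda+4\le(w+1/a)^2$.

If $x+y\le r_\ell$, then either $x\le a+2/a$ or $y\le b-1/a$. We have $R(a+2/a)\lesssim R(a)$ and
$$R(b-1/a)\lesssim\Big(b+\frac1{\eta Mb}\Big)e^{b^2/2-b/a}\le\frac ba\,e^{-b/a}\,\gamma R(a)\le\gamma R(a).$$
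By Proposition 3(b) and the monotonicity of $\kappa$, the infimum in (8) is $\gtrsim1/R(a)$. Thus $k=2m+\lceil CR(a)\rceil$ suffices. ∎

## Appendix D: Proofs of Theorems 2 and 3

We first bound the one-step likelihood ratio.

**Lemma 4.** $\Theta_1(e^L)=0$.

*Proof:* Rescale so that the noise has unit variance, and put $t_0=1+(D+\eta G)/\sqrt{2\eta}$. Fix a batch and a Borel set $A$. Let $V(t)$ be the volume of
$$A_t=\{z:\Pi_{\mathcal K}z\in A,\ \mathrm{dist}(z,\mathcal K)\le t\}.$$
The projection is constant along outward normal rays. For $t\ge1$, the $2t$-Lipschitz map $z\mapsto\Pi_{\mathcal K}z+t(z-\Pi_{\mathcal K}z)$ therefore sends $A_1$ onto $A_t$. Hence $V(t)\le(2t)^dV(1)\le e^{dt}V(1)$.

Let $x,y\in\mathcal K$. Every point of $A_1$ is within distance $t_0$ of $\psi(y)$. The probability of moving from $y$ into $A$ is thus at least $(2\pi)^{-d/2}e^{-t_0^2/2}V(1)$. Integrating over the level sets of the Gaussian density, the probability of moving from $x$ into $A$ is at most
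$$(2\pi)^{-d/2}\int_0^\infty te^{-t^2/2}V(t+t_0)\,\mathrm dt\le(2\pi)^{-d/2}e^{dt_0+(d+1)^2/2}V(1),$$
where we used $t\le e^{t-1}$. The second probability is therefore at most $e^L$ times the first. Averaging over batches completes the proof. ∎

*Proof of Theorem 2:* Let $\bar\gamma=e^{3\Lambda/8}$. For $1\le g\le\bar\gamma$ we have $w/8\le a_g\le w/2$. By (5), $m_g\lesssim\delta^{-1}\log\Lambda\lesssim R(a_g)$, which proves (4). The derivative of $a_g^2/2$ with respect to $\log g$ is $-a_g/w\le-1/8$. Hence
$$\tau_g\lesssim\tau_\gamma(\gamma/g)^{1/8}\qquad(\gamma\le g\le\bar\gamma).\tag{13}$$
We maintain an upper bound $z\le1$ on $\mathcal E_\gamma$ and write $g=1+(\gamma-1)/z$. By Proposition 1, after $m$ more steps we may multiply $z$ by any positive upper bound on $\Theta_m(g)$.

*Stage 1.* If $\gamma\ge2$, skip this stage. Otherwise $\tau_\gamma\asymp\tau_1$. By Theorem 1, after $C\tau_1\log(4/\omega)$ steps we have $\mathcal E_\gamma\le\mathcal E_1\le\omega/2\le\max\{\gamma-1,\varepsilon\}$. If $\varepsilon\ge\gamma-1$, we are done. In all remaining cases we can take $z=\min\{1,\gamma-1\}$, so that $g=\max\{\gamma,2\}$.

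*Stage 2.* By Theorem 1, halving $z$ takes $O(\tau_{\min\{g,\bar\gamma\}})$ steps. Each halving multiplies $g$ by at least $3/2$. By (13), the costs until $g\ge\bar\gamma$ sum to $O(\tau_\gamma)$. A further $O(\Lambda)$ halvings, each of cost $O(\tau_\gamma e^{-\Lambda/64})$, give $\log g\ge32\Lambda$. This stage takes $O(\tau_\gamma)$ steps in total.

*Stage 3.* Suppose that $\log g\ge y\ge r_m^2$. By (7),
$$\Theta_m(g)\le Q\big(y/(2r_m)\big)\le e^{-y^2/(8r_m^2)}.$$
Since $z\le1$ and $g-1\ge1$, the updated values after $m$ steps satisfy
$$\min\{\log g,\log(1/z)\}\ge y^2/(8r_m^2).\tag{14}$$

For $y=2^j\cdot32\Lambda$, choose $m=\lceil2^{-j-1}/\delta\rceil$. Then $r_m^2\le\Lambda+\Lambda/(2m\delta)\le y/16$, so (14) doubles $y$. The blocks with $m\ge2$ have total length at most $2/\delta\lesssim\tau_\gamma$.

After these blocks, $y\ge16r_1^2$, and each single step squares the quantity $y/(8r_1^2)\ge2$. So after $i\ge1$ single steps, both $\log g$ and $\log(1/z)$ are at least $2^{2^i}$. Once $2^{2^i}\ge\min\{\log(1/\varepsilon),L\}$, either $z\le\varepsilon$ or $g\ge e^L$. In the second case, Lemma 4 shows that one more step gives $\mathcal E_\gamma=0$. Since $\log(1+\gamma/\omega)\ge\max\{\log2,\log(1/\omega)\}$, this proves (9).

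*The leading constant.* Put $a=w/2$ and $\ell=4m_1\lesssim\tau_1$. Then $c^{2\ell}\ge\Lambda^2$, so $t:=r_\ell/2-a=O(w^{-3})$. Convexity of $\kappa$ and Proposition 3(b) give
$$\kappa(a)-\kappa(a+t)\le ta\,\kappa(a-1/a)=o(\kappa(a)).$$
By convexity and monotonicity, the infimum in (8) for $\gamma=1$ equals $2\kappa(a+t)$. Stage 1 therefore needs at most $\ell+1+(1+o(1))\log(2/\omega)/(2\kappa(a))$ steps. The term $\ell+1$ and all later costs, apart from the iterated logarithm, are $O(\tau_1)=O(1/\kappa(a))$. They are negligible as $\omega\to0$. ∎

*Proof of Theorem 3:* Run Stages 2 and 3 with $\gamma=2$. After $O(\tau_1)$ steps we have $\mathcal E_2\le z\le1$ with $\log(1+1/z)\ge16r_1^2$.

For any $\gamma\ge2$, the same $z$ bounds $\mathcal E_\gamma$, and the corresponding $g$ satisfies $\log g\ge\max\{\log\gamma,16r_1^2\}$. By (14), each further step at least doubles this lower bound. After $i\ge1$ such steps,
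$$\mathcal E_\gamma\le\gamma^{-2^i}\qquad\text{for all }\gamma\ge2.$$
For $i$ large enough in terms of $f$, (10) bounds both divergences by a constant that depends only on $f$.

The contraction coefficient of a kernel under any $f$-divergence is at most its TV coefficient [12], [24]. So $n$ further steps multiply both divergences by at most $\Theta_n(1)\le2e^{-n/(C\tau_1)}$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

After rescaling, the chain is $X_{k+1}=\Pi_{\mathcal K}(cX_k+sZ_k)$ on an interval $\mathcal K=[x_-,x_+]$ of length $w$. Apply Lemma 2 with $I_j=\mathcal K$ for all $j\ge0$. Then $\varphi_k(x)=\mathbb E[\varphi_0(X_k)\mid X_0=x]$ increases from $\beta_k$ at $x_-$ to $1-\alpha_k$ at $x_+$.

The exit time is a.s. finite, so stationarity gives $\int\varphi_0\,\mathrm d\pi^\eta=\beta_\infty=1-\alpha_\infty$. Use the test function $\varphi_0$ with $X_0=x_+$, and the test function $1-\varphi_0$ with $X_0=x_-$. This gives
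$$\mathcal E_\gamma(k)\ge\max\{1-\alpha_k-\gamma\beta_\infty,\ 1-\beta_k-\gamma\alpha_\infty\}.\tag{15}$$
We are free to choose $\mathcal K$ and the law of $\xi_0$.

**Lemma 5.** *Let $k\ge1$ and $S=\sqrt{c^{2k}-1}$. If*
$$r_k^2\ge2\log\gamma+4r_k+5S^2+6,\tag{16}$$
*then $\mathcal E_\gamma(k)>1/2$ on some interval of length $w$.*

*Proof:* Write $r=r_k=wc^k/S$, and take
$$x_-=\frac w{S^2},\qquad x_+=x_-+w=\frac{rc^k}S,\qquad\xi_0=y:=\frac rS+2S.$$
Then $x_+^2-y^2=r^2-4r-4S^2>0$ and $y=c^kx_-+2S$. Hence $x_-<y<x_+$. Also $x_+\ge r>4$.

The sequence $c^j\xi_j-y$ has independent centered Gaussian increments, and its variance at time $k$ is $S^2$. An exit below by time $k$ forces it below $-2S$. Lévy's maximal inequality gives $\beta_k\le2Q(2)<0.05$.

To bound $\alpha_\infty$, let $H(x)=\int_0^xe^{t^2/2}\mathrm dt$ and $v=\sqrt{1-\rho^2}$. The function $x\mapsto\mathbb EH(\rho x+vN)$ vanishes at zero and has derivative $\rho\,\mathbb Ee^{(\rho x+vN)^2/2}=e^{x^2/2}$. Hence $H(\xi_j)$ is a martingale. It is integrable because $\mathrm{Var}\,\xi_j<1$.

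Stop this martingale at the exit time. It can be negative only if the exit lands below zero. Given $\xi_j=x\ge0$ and $\xi_{j+1}<0$, (5) shows that $-\xi_{j+1}>t$ has probability at most $e^{-t^2/(2v^2)}$. The expected negative part of the stopped martingale is therefore at most
$$\int_0^\infty e^{t^2/2-t^2/(2v^2)}\mathrm dt=s\sqrt{\pi/2}\le2S\le H(y).$$
Optional stopping at bounded times gives $\alpha_\infty H(x_+)\le2H(y)$.

Finally, $H(y)\le2e^{y^2/2}/y$, $H(x_+)\ge e^{x_+^2/2}/(2x_+)$, and $x_+/y\le c^k\le e^{S^2/2}$. Together with (16), these give
$$\gamma\alpha_\infty\le8\gamma\,e^{-(r^2-4r-5S^2)/2}\le8e^{-3}<0.4.$$
The claim follows from (15). ∎

*Proof of Theorem 4(a):* We treat the two terms of $\tau_\gamma$ separately and use whichever interval gives the larger bound.

*The term $m_\gamma$.* Suppose that $t:=\Lambda/S^2\ge36\,\Xi_\gamma$. Then $r_k^2=\Lambda+t$, $r_k\le w+\sqrt t$, and $S^2\le w/36$. Hence
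$$2\log\gamma-\Lambda+4r_k+5S^2+6\le6\,\Xi_\gamma+4\sqrt t\le t,$$
so (16) holds. Apply Lemma 5 with the largest such $k$, if there is one. The mixing time is then at least
$$\max\Big\{1,\ \frac{\log(1+\Lambda/(36\,\Xi_\gamma))}{2\log c}\Big\}\gtrsim m_\gamma.$$

*The term $R(a_\gamma)$.* Write $a=a_\gamma$ and $b=w-a\ge a$, and let $a_0$ be a large universal constant. If $1\le a\le a_0$, then $w\ge2$ and $\Lambda/\Xi_\gamma\ge4/3$. Thus $R(a)\lesssim1+1/(\eta M)\lesssim m_\gamma$, and the previous bound suffices.

Now let $a>a_0\ge C_0+3$, where $C_0\ge2$ is chosen below. Take the stationary start and
$$\mathcal K=[-b',a'],\qquad a'=a-C_0/a,\qquad b'=b+C_0/a.$$
Divide time into blocks $0,1,2,\dots$ of length
$$n=\Big\lceil\frac1{\kappa(a')}+\frac{2\log b'}\delta\Big\rceil.$$
Let $U_i$ be the event that $\xi\le a'$ throughout blocks $0,\dots,i-2$. Let $V_i$ be the event that $\xi<-b'$ somewhere in block $i$. An exit below during block $i$ implies $U_i\cap V_i$. Lemma 3 and Proposition 3(a) give
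$$\mathbb P(U_i)\le e^{-(i-1)},\qquad e^{-b'^2}\le Q(b')\le\mathbb P(V_i)\le4n\kappa(b').$$
Apply Nelson's inequality with $\vartheta=\rho^n\le b'^{-2}$:
$$\mathbb P(U_i\cap V_i)\le\mathbb P(U_i)^{1/2}\,\mathbb P(V_i)^{1-\vartheta}\le e\,\mathbb P(U_i)^{1/2}\,\mathbb P(V_i).$$
Summing over $i$ gives $\beta_\infty\lesssim n\kappa(b')$.

We have $a/2\le a'\le a$ and $b'\le2b$. By Proposition 3(b), (5), and $b^2-a^2=2\log\gamma$,
$$n\lesssim\frac baR(a),\qquad R(b')\ge\frac a{2b}\,\gamma R(a)\,e^{C_0b/a},$$
with a constant that does not depend on $C_0$. Therefore $\gamma\beta_\infty\lesssim(b/a)^2e^{-C_0b/a}\le e^{2-C_0}$. Fix $C_0$ so that $\gamma\beta_\infty\le1/5$.

Let $k+1=\lfloor1/(16\kappa(a'))\rfloor$. For $a_0$ large, this number is $\gtrsim R(a)$, and it exceeds $1/\delta$ by (5). Proposition 3(a) gives $\alpha_k\le1-p_{k+1}(a')\le1/4$. By (15), $\mathcal E_\gamma(k)\ge1-\frac14-\frac15>\frac12$. ∎

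*Proof of Theorem 4(b):* Take the stationary start and $\mathcal K=[-w/2,w/2]$, and put $\lambda=\kappa(w/2)$. By symmetry, $\beta_\infty=1/2$ and $\alpha_k=(1-\Delta_k)/2$. So (15) gives
$$\mathcal E_\gamma(k)\ge\tfrac12\big(\Delta_k-(\gamma-1)\big),$$
and $\mathcal E_\gamma(k)\le\varepsilon$ forces $\Delta_k\le2\omega$.

By Proposition 3(b) and (5), $\lambda/\delta\to0$ as $\Lambda\to\infty$. Thus $n=\lceil(\delta\lambda)^{-1/2}\rceil$ satisfies $n\delta\to\infty$ and $n\lambda\to0$. By Proposition 3(a), a block of length $n$ stays in $\mathcal K$ with probability at least $1-(2+o(1))n\lambda$. These block events are symmetric and convex, so the Gaussian correlation inequality gives
$$\Delta_k\ge e^{-(2+o(1))(k+n)\lambda}\ge\tfrac12e^{-(2+o(1))k\lambda}.$$
Comparing this with $\Delta_k\le2\omega$ proves the claim. ∎

*Proof of Corollary 1:* Part (a) follows from Theorems 1 and 4(a).

For (b), if $\omega>1/16$, then $\gamma/\omega\le17$ and Theorem 4(a) applies. Otherwise use Theorem 4(b), together with $1/\kappa(w/2)\asymp\tau_1\asymp\tau_\gamma$.

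Part (c) follows from Theorem 2, Theorem 4(b), and Proposition 3(c), since $1/(2Q(w/2))\sim\sqrt{\pi\Lambda/8}\,e^{\Lambda/8}$.

For (d), fix a small $h>0$. Let $t_0$ and $t_\pm$ be the real values of $t$ at which $\Lambda/(1-c^{-2t})$ equals $2\log\gamma$ and $2(1\pm h)\log\gamma$, respectively. Then $t_0$ is the claimed main term, and $t_\pm=(1+O_\zeta(h))t_0$.

For $k\ge t_-$, (7) gives $\mathcal E_\gamma(k)\to0$ uniformly over instances. For $1\le k\le t_+$, we have $S^2\le\zeta/(1-\zeta)$ and $r_k^2\ge2(1+h)\log\gamma$, so (16) holds for large $\gamma$. Hence $t_+\le T_\gamma^\star(\varepsilon)\le t_-+1$ for large $\gamma$. Letting $h\to0$ completes the proof. ∎
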